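\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\gf}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\KL}{\operatorname{KL}}

\title{Non binary LDPC codes with redundant checks: lower bounds on the inefficiency of on-the-fly erasure decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper we bound the performance of iterative erasure decoding for every Tanner graph and every choice of edge labels, assuming that all symbols are transmitted and that the rate stays away from $0$ and $1$. First, we show that the moment at which decoding gets under way cannot be sharply tuned. Next, we deduce that over the binary erasure channel a code of $n$ bits needs $n^{1/2-o(1)}$ received bits beyond its dimension, even with $\exp(n^{o(1)})$ check nodes and an alphabet of size $n^{o(1)}$. When whole symbols are erased, the alphabet may have size $\exp(n^{o(1)})$ too. For a fixed alphabet, a bounded overhead requires $\exp(\Omega(n^{1/8}))$ checks, whatever the code. Finally, for a fixed alphabet and linearly many checks, the error exponent is shown to miss the sphere-packing exponent by a constant factor, arbitrarily close to capacity.
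\end{abstract}

\section{Introduction}

In file delivery and in distributed storage, a receiver collects encoded packets until it can rebuild the data. The figure of merit is the {\em overhead}, the number of packets collected beyond the dimension $K$ of the code. Random linear codes have a bounded average overhead under maximum likelihood (ML) decoding. Iterative decoding is much cheaper and can reach capacity asymptotically \cite{lmss}, but at finite length it leaves a visible overhead \cite{plank}. For instance, the guarantee for LT codes is of order $\sqrt K\log^2K$ \cite{lt}.

There are two natural ways to strengthen an iterative decoder. One is to use a non binary alphabet \cite{dm}, \cite{ru}. Savin \cite{savin} gave an on-the-fly decoder for such codes, measured it by its inefficiency, and showed that the edge labels are a useful design parameter. The other is to add redundant checks \cite{sv}; with all dual codewords as checks, iterative decoding becomes ML decoding. Can a good choice of code, labels and checks bring the overhead close to the ML one at a reasonable cost?

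Earlier converse results do not answer this. Finite-length scaling \cite{amru} concerns given random ensembles. Density bounds \cite{su} say little once the checks have logarithmic weight. Stopping redundancy \cite{sv} concerns worst-case erasures, and the recent work \cite{zhu} treats checks of limited weight for random regular codes. Here the code, the degrees and the labels are arbitrary.

Consider a code of $n$ bits and rate $R$, with $R$ bounded away from $0$ and $1$, over an alphabet of size $q=2^p$, with $M$ check nodes and no punctured symbols. We prove that over the binary erasure channel (BEC) its average overhead is at least
\[
 \frac{c\,R^{p}\sqrt n}{p^4\,\ln^4\!\big(eq\max(1,Mp/n)\big)}-p .
\]
The number of checks enters only through its logarithm. If whole symbols are erased, so does the alphabet size. We also prove a companion bound on the failure probability.

The proof opposes two facts. A decoder that gets under way early wastes packets; this is a form of the area theorem \cite{akb}. On the other hand, the moment at which it gets under way is spread over about $\sqrt n$ arrivals. Behind the second fact is the principle, known from O'Donnell and Servedio \cite{os}, that an event which can be certified without reading all its inputs cannot have too sharp a threshold. The main new step is to build such certificates in the presence of a huge number of checks. The area theorem was combined with threshold estimates in \cite{rm}, there to prove achievability.

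Section \ref{codes} fixes the model and Section \ref{decoding} describes the decoder. Section \ref{start} studies its starting time. The lower bounds are derived in Section \ref{bounds}, which also shows that some restriction on $q$ is necessary.

\section{Codes with arbitrary labels}\label{codes}

Let $q=2^p$ and identify $\gf_q$ with $\gf_2^p$. A Tanner graph has $N$ variable nodes, also called symbols, and $M$ check nodes. It defines the code
\[
 \mathcal C=\Big\{(s_1,\dots,s_N)\ \Big|\ \sum_{v}h_{m,v}s_v=0,\ 1\le m\le M\Big\},
\]
where the label $h_{m,v}$ is any binary $p\times p$ matrix, and is zero when there is no edge. This covers labels in $\gf_q^*$ and in the general linear group \cite{savin}, as well as singular labels. The checks may be dependent, and $M$ may be much larger than $N$.

Each symbol is sent as $t$ {\em packets} of $b=p/t$ bits, and a packet is either received or erased. The BEC is the case $t=p$, and the symbol erasure channel is the case $t=1$. There are $n=Nt$ packets. We write $\dim_{\gf_2}\mathcal C=bK$ and $R=K/n$, and set
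\begin{equation}\label{kappa}
 \Lambda=\ln\big(eq\max(1,M/N)\big),\qquad
 \kappa=\frac{R^{\,t}}{p^2t^2\Lambda^4}.
\end{equation}
Note that $\Lambda\ge1$, $t\le p\le2\Lambda$ and $\kappa\le1$.

Throughout, $\xi\in(0,1/4)$ is fixed and
\begin{equation}\label{rate}
 2\xi\le R\le1-2\xi .
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $\xi$. Those without an index may change from line to line.

\subsection{The binary rows of a code}

Every check $m$ and nonzero linear form $\varphi$ on $\gf_2^p$ give a binary equation $\sum_v\varphi(h_{m,v}s_v)=0$. We call it a {\em row}, and call the form $\varphi\circ h_{m,v}$ its {\em term} at $v$. We view rows as dual codewords in $\gf_2^{Np}$. Their number is at most $Mq\le Ne^{\Lambda-1}$. If $W$ is a space spanned by rows, $W_v$ denotes its projection on symbol $v$.

\section{On-the-fly decoding}\label{decoding}

\subsection{Known forms}

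The decoder of \cite{savin} keeps for each symbol an affine space $\mathcal E_v$ of eligible values. Processing a check $m$ removes from $\mathcal E_v$ the values $s$ for which
$h_{m,v}s\notin\sum_{v'\ne v}h_{m,v'}\mathcal E_{v'}$.
We let it run until nothing changes; limiting the number of iterations can only make it worse.

Call a form on symbol $v$ {\em known} if it is constant on $\mathcal E_v$. Taking annihilators, the update becomes: if all terms of a row but one are known, then the last one becomes known, together with its sums with the forms already known at that symbol.

Let $A$ be the set of received packets, and let $Z^0_v(A)$ be the space of forms on $v$ that involve only packets of $A$. Call a family of spaces $(Z_v)$ {\em stable} if no row has exactly one term outside it. The decoder computes the smallest stable family $(Z_v(A))$ that contains $(Z_v^0(A))$. It succeeds if all forms are known.

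A row is {\em closed} if all its terms are known. We use the following notation:
\begin{itemize}
\item $W(A)$ is the span of the closed rows;
\item $D(A)=\sum_v\dim\big(Z_v(A)/Z_v^0(A)\big)$;
\item $v$ is {\em informed} if $Z_v(A)\ne Z^0_v(A)$;
\item $\red(A)$ is the dimension of the space of dual codewords supported on $A$, that is, the number of redundant bits received.
\end{itemize}
Both $W(A)$ and $\red(A)$ increase with $A$, and one more packet raises $\red$ by at most $b$. If decoding succeeds, then $\red(A)=b(|A|-K)$. Clearly $Z_v(A)=Z_v^0(A)+W(A)_v$. Moreover,
\begin{equation}\label{dim}
 D(A)\le\dim W(A)\le D(A)+\red(A).
\end{equation}
Indeed, each new dimension is learned from a row that has an unknown term, at a time when all the rows used earlier are closed. These $D(A)$ rows are therefore independent. For the upper bound, the kernel of the map $W(A)\to\bigoplus_vZ_v(A)/Z_v^0(A)$ consists of dual codewords supported on $A$.

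\subsection{Overhead and inefficiency}

The packets arrive in a uniformly random order, and $A_j$ is the set of the first $j$. Let $T$ be the first $j$ for which decoding succeeds. Then $T\ge K$. The overhead is $T-K$, and the average inefficiency is $\mu_m=\Ex T/K$.

We write $\Pr_r$ for the law under which each packet belongs to $A$ independently with probability $r$. This is the law of $A_X$, where $X$ is binomial $(n,r)$ and independent of the order.

\section{The starting time}\label{start}

Let $c_1$ be a small constant, and define
\begin{align*}
 d&=\Big\lfloor\frac{c_1N}{t\Lambda^3}\Big\rfloor,&
 L&=\Big(5+\ln\frac4{c_1}\Big)\Lambda,&
 \alpha&=\frac{\xi^2}{400\,tL},\\
 k&=\lceil2dL\rceil,& w&=\lceil48kL/\xi\rceil .
\end{align*}
In this section we assume $d\ge1$. Then $w\le49kL/\xi\le147dL^2/\xi$. Since $c_1(L/\Lambda)^3\to0$ as $c_1\to0$, we can fix $c_1<\xi$ so that
\begin{equation}\label{w}
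 w\le\alpha N/4 .
\end{equation}
We will use the relations, valid up to constant factors,
\begin{equation}\label{orders}
 \alpha\asymp\frac1{t\Lambda},\qquad
 d\asymp\frac n{t^2\Lambda^3},\qquad
 \frac{p\,b\,n\,R^{-t}}{\alpha\,d}\asymp\frac1\kappa .
\end{equation}

Put $\rho=Ne^{\Lambda-1}$. For $j\ge d$, the number of sets of at most $j$ rows is at most
\begin{equation}\label{count}
 (\rho/d)^j(1+d/\rho)^{\rho}\le(e\rho/d)^j\le e^{jL},
\end{equation}
because $\ln(e\rho/d)\le\Lambda+\ln(4\Lambda^4/c_1)\le L$.

The {\em starting time} of the decoder is
\[
 \tau=\min\{j\mid\dim W(A_j)>d\}.
\]

\subsection{Free packets}

We first show that, before the decoder starts, many packets can be redrawn without affecting $W(A)$.

{\em Mark} each packet with probability $\alpha$, independently of everything else. Let $B$ be the set of marked packets and let $A^+=A\cup B$. Given a space $W$ spanned by rows, we run the following {\em scan}. It maintains a set $S$ of symbols, initially $\{v\mid W_v\neq0\}$, and the spaces
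\[
 \widetilde Z_v=\begin{cases}Z^0_v(A)+W_v,&v\in S,\\ Z^0_v(A^+),&v\notin S.\end{cases}
\]
\begin{itemize}
\item Go through the rows once, in a fixed order.
\item {\em Select} a row if it has a nonzero term at a symbol outside $S$, and at most one term outside $(\widetilde Z_v)$.
\item When a row is selected, add to $S$ the symbols outside $S$ at which its term is nonzero. These are its {\em new} symbols.
\end{itemize}
Run the scan with $W=W(A)$. The set $F$ of {\em free} packets consists of the marked packets of the symbols outside the final set $S$.

\begin{prop}\label{cells}
Fix $B$. If $A'$ differs from $A$ only on $F$, then $W(A')=W(A)$, and $A'$ has the same free packets as $A$.
\end{prop}

\begin{IEEEproof}
During the scan $S$ grows and the spaces $\widetilde Z_v$ shrink. So at the end, every row with a nonzero term at a symbol outside $S$ has at least two terms outside $(\widetilde Z_v)$. For $v\in S$ we have $\widetilde Z_v=Z_v(A)$. It follows that the final family $(\widetilde Z_v)$ is stable, and that a row with all its terms in this family is closed for $A$. The family contains $(Z^0_v(A'))$, hence $W(A')\subseteq W(A)$.

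Conversely, decoding $A$ uses only rows of $W(A)$. These involve only symbols of $S$, on which $A$ and $A'$ agree. Hence $W(A)\subseteq W(A')$.

Finally, the scan reads only $W$, $A^+$ and the restriction of $A$ to the final set $S$. None of these has changed.
\end{IEEEproof}

Thus the pairs $(A,B)$ are partitioned into {\em cells}. A cell specifies $B$, the set $F$, and the state of every packet outside $F$. The space $W(A)$ is constant on each cell. For every $r$, conditionally on the cell, the free packets are received independently with probability $r$.

\begin{prop}\label{many}
For $\xi\le r\le1-\xi$,
\[
 \Pr\nolimits_r\big(\dim W(A)\le d,\ |F|<\alpha n/2\big)\le3e^{-d}.
\]
\end{prop}

\begin{IEEEproof}
Suppose that $W=W(A)$ has dimension at most $d$, so that it is spanned by at most $d$ rows. Let $S'$ be the set $S$ after $k$ selections, or at the end of the scan if there are fewer. We exclude three events.

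{\em 1) $|S'|\ge w$.} Attach a witness packet to each $v\in S'$. If $W_v\ne0$, take the first packet of $v$ on which $W$ is nonzero. Otherwise, take the first selected row with a nonzero term at $v$, and the first packet on which that term is nonzero. The set $S'$ and its witnesses are determined by two sets of rows, of sizes at most $d$ and $k$. By (\ref{count}) there are at most $e^{2kL}$ possibilities.

If a witness of the first kind lies outside $A^+$, its symbol is informed. By (\ref{dim}) this happens at most $d$ times. If a witness of the second kind lies outside $A^+$, the corresponding term was outside $\widetilde Z_v$ when its row was selected. This happens at most once per row. So at most $2k$ witnesses lie outside $A^+$.

Now fix one of the possibilities, with $|S'|\ge w$. Its witnesses lie outside $A^+$ independently, each with probability $(1-r)(1-\alpha)\ge\xi/2$. The mean number that do is at least $24kL$. By the Chernoff bound, this number is at most $2k$ with probability at most $e^{-3kL}$. The first event therefore has probability at most $e^{-kL}$.

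{\em 2) $|S'|<w$, and $k$ rows are selected.} Every selected row has a packet of $A^+\setminus A$ in one of its new symbols. Otherwise, at its selection, $\widetilde Z_v=Z_v(A)$ at all its symbols. It would then have at most one unknown term, so it would be closed and belong to $W$. This is impossible, since it has a nonzero term outside $S$. Hence the new symbols of the first $k$ selected rows contain at most $tw$ packets, of which at least $k$ lie in $A^+\setminus A$.

Now fix any space $W$ spanned by at most $d$ rows, and run the scan with this $W$, whether or not it equals $W(A)$. Given $A^+$, its packets lie outside $A$ independently, each with probability
\[
 \frac{\alpha(1-r)}{r+\alpha(1-r)}\le\frac\alpha\xi .
\]
The scan reads $A$ on a symbol only after putting that symbol in $S$. So, as we list the packets of the new symbols in order, each lies in $A^+\setminus A$ with conditional probability at most $\alpha/\xi$. The probability that at least $k$ of the first $tw$ do is at most
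\[
 \binom{tw}{k}\Big(\frac\alpha\xi\Big)^k\le\Big(\frac{e\,tw\alpha}{k\xi}\Big)^k\le\Big(\frac{49e}{400}\Big)^k\le e^{-k}.
\]
Summing over $W$, the second event has probability at most $e^{dL-k}\le e^{-dL}$.

{\em 3) $|B|<3\alpha n/4$.} By the Chernoff bound and (\ref{w}), this has probability at most $e^{-\alpha n/32}\le e^{-d}$.

Outside these events the scan ends with $S=S'$ and $|S|<w$. Then $|F|\ge|B|-tw\ge\alpha n/2$.
\end{IEEEproof}

\subsection{Spread of the starting time}

\begin{prop}\label{spread}
For every integer $j$ with $\xi\le j/n\le1-\xi$,
\[
 \Pr(\tau=j+1)\le\frac C{\alpha\sqrt n}+C\sqrt n\,e^{-d}.
\]
\end{prop}

\begin{IEEEproof}
Take $r=j/n$ and let $\beta_i=\Pr_r(|A|=i)$. Then $\beta_j\ge\beta_{j+1}$ and $\beta_j\ge c/\sqrt n$. Put
\[
 u_i=\Pr\nolimits_r(\dim W(A)\le d,\ |A|=i)=\beta_i\Pr(\tau>i).
\]
On a cell with $f$ free packets, $|A|$ is a constant plus a binomial $(f,r)$ variable. By Fourier inversion, two consecutive probabilities of such a variable differ by at most $\int_{-\pi}^{\pi}|y|e^{-cfy^2}dy\le C/f$. Summing over cells and using Proposition \ref{many}, we get
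\[
 \beta_j\Pr(\tau=j+1)\le u_j-u_{j+1}\le\frac C{\alpha n}+3e^{-d}.
\]
Dividing by $\beta_j$ gives the claim.
\end{IEEEproof}

\subsection{Cost of an early start}

\begin{prop}\label{area}
Let $z\ge0$ and $I=[r_0,r_0+\ell]\subset(0,1)$, with $\ell>0$. There is $r\in I$ such that
\[
 \Pr\nolimits_r\big(\dim W(A)>d,\ \red(A)\le z\big)\le\frac{2p\,(z+p)}{r_0^{\,t}\,d\,\ell}.
\]
\end{prop}

\begin{IEEEproof}
We may assume that $z$ is an integer. We may also assume $z\le d/2$, since otherwise the bound exceeds $1$. By (\ref{dim}), the event then implies $D(A)\ge d/2$, so at least $d/(2p)$ symbols are informed.

Let $\psi=\min(\red,\,z+p)$, and let
\[
 \partial_i\psi(A)=\psi(A\cup\{i\})-\psi(A\setminus\{i\})\ge0 .
\]
Suppose that $v$ is informed and $\red(A)\le z$. Some known form on $v$ is nonzero on an erased packet $i$. Let $A'$ be $A$ together with all packets of $v$ other than $i$. Then $\red(A')\le z+p-b$. Also, $A'$ determines a nonzero form on packet $i$, so receiving $i$ creates a new dual codeword. Hence $\partial_i\psi(A')\ge1$.

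The other packets of $v$ are all received with probability $r^{t-1}$. It follows that
\[
 \Pr\nolimits_r(v\text{ informed},\ \red(A)\le z)\le r^{-t}\sum_{i\in v}\Ex_r\,\partial_i\psi .
\]
By the Margulis--Russo formula, the sum of $\Ex_r\partial_i\psi$ over all packets is the derivative of $\Ex_r\psi$ in $r$. Since $0\le\psi\le z+p$, this derivative is at most $(z+p)/\ell$ at some $r\in I$. Sum over $v$ and apply Markov's inequality.
\end{IEEEproof}

\section{Lower bounds}\label{bounds}

\subsection{Inefficiency}

\begin{theo}\label{main}
For every labeled Tanner graph whose rate satisfies (\ref{rate}), and every $\Delta\ge0$,
\begin{equation}\label{small}
 \Pr(T\le K+\Delta)\le C\left(\frac{\Delta+t}{\kappa\sqrt n}\right)^{1/2},
\end{equation}
with $\kappa$ as in (\ref{kappa}). Consequently,
\begin{equation}\label{mean}
 \mu_m\ge1+\frac{c\,\kappa\sqrt n-t}{K}.
\end{equation}
\end{theo}

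\begin{IEEEproof}
Let $x=(\Delta+t)/(\kappa\sqrt n)$. We may assume that $x$ is below a small constant. Then $n$ is large, $\Delta\le\sqrt n$, and $d\ge c\kappa n\ge\sqrt n$. Put $s=\alpha\sqrt{xn}\le\sqrt n$. Since $\alpha\ge c\kappa$, we have
\[
 s=\frac{\alpha(\Delta+t)}{\kappa\sqrt x}\ge\Delta+2 .
\]

Let $\mathcal G$ be the event $T\le K+\Delta$. On $\mathcal G$ we have $\red(A_j)\le b\Delta$ for all $j\le K$. Also $\dim W(A_T)\ge D(A_T)=b(n-T)>d$, so $\tau\le K+\Delta$. By Proposition \ref{spread},
\[
 \Pr(K-s<\tau\le K+\Delta)\le\frac{Cs}{\alpha\sqrt n}=C\sqrt x .
\]

It remains to treat $\tau\le K-s$. Apply Proposition \ref{area} with $z=b\Delta$ and $I=[R,R+n^{-1/2}]$. By (\ref{orders}), it yields $r\in I$ with
\[
 \Pr\nolimits_r(\dim W(A)>d,\ \red(A)\le b\Delta)\le C\alpha x .
\]
Let $X$ be binomial $(n,r)$ and independent of the order. Its mean is within $\sqrt n$ of $K$, so the local limit theorem gives $\Pr(K-s\le X\le K)\ge cs/\sqrt n$. If this event occurs together with $\mathcal G$ and $\tau\le K-s$, then $\dim W(A_X)>d$ and $\red(A_X)\le b\Delta$. By independence,
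\[
 \Pr(\mathcal G,\ \tau\le K-s)\le\frac{C\alpha x\sqrt n}{s}=C\sqrt x .
\]
This proves (\ref{small}).

For (\ref{mean}), take $\Delta=c\kappa\sqrt n-t$ with $c$ so small that the right side of (\ref{small}) is at most $1/2$. If $\Delta\ge0$, then $\Ex T-K\ge\Delta/2$. If $\Delta<0$, use $T\ge K$.
\end{IEEEproof}

The next statements follow by substituting in (\ref{kappa}).

\begin{coro}
Consider a sequence of codes satisfying (\ref{rate}), with $n\to\infty$.
\begin{enumerate}
\item Over the BEC, if $q\le n^{o(1)}$ and $M\le\exp(n^{o(1)})$, the overhead is at least $n^{1/2-o(1)}$ with probability tending to $1$.
\item Over the symbol erasure channel, the same holds as soon as $qM\le\exp(n^{o(1)})$.
\item For fixed $q$ and $M$ polynomial in $n$, the average overhead is $\Omega(\sqrt n/\log^4n)$. The logarithm disappears if $M=O(N)$.
\item For fixed $q$ and $0<\gamma\le1/2$, an average overhead $O(n^{1/2-\gamma})$ requires $M\ge\exp(\Omega(n^{\gamma/4}))$.
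\end{enumerate}
\end{coro}

Since $M$ may be so large, the theorem also applies to stronger binary decoders.

\begin{coro}
Let a binary linear code satisfying (\ref{rate}) be used over the BEC.
\begin{enumerate}
\item Iterative decoding with all dual codewords of weight at most $a$ has average overhead at least $c\sqrt n/(a\ln n)^4-1$.
\item Suppose the code is defined by at most $n$ component codes, of any length, each with at most $a$ parity bits. Iterative decoding with optimal bitwise decoding of the components has average overhead at least $c\sqrt n/a^4-1$.
\end{enumerate}
\end{coro}

\begin{IEEEproof}
In the first case $M\le(n+1)^a$; if these checks do not span the dual code, add at most $n$ more, which can only help the decoder. In the second case, a component recovers a bit exactly when one of its dual codewords contains no other erased bit. So we may take $M\le n2^a$.
\end{IEEEproof}

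\subsection{Failure probability}

Let $P_f(\epsilon)$ be the probability that decoding fails when packets are erased independently with probability $\epsilon$. Write $\KL(\epsilon'\|\epsilon)$ for the binary relative entropy in nats. The sphere-packing exponent is
\[
 E=\KL(1-R\,\|\,\epsilon).
\]
Over the BEC it is attained by random linear codes under ML decoding, for $\epsilon$ close enough to $1-R$ \cite{elias}.

\begin{theo}\label{expo}
For every labeled Tanner graph whose rate satisfies (\ref{rate}), and every $\epsilon\in[\xi,1-R)$,
\[
 P_f(\epsilon)\ge\exp\big(-(1-c\kappa)\,nE-C/\kappa\big).
\]
\end{theo}

\begin{IEEEproof}
Let $g=1-R-\epsilon$, so that $2g^2\le E\le Cg^2$.

We begin with a change of measure. Let $\epsilon\le\epsilon'\le\min(\epsilon+2g,1-\xi)$. Let $\mathcal A$ be a union of cells, each with at most $n'$ packets that are not free. We also allow any event $\mathcal A$, with $n'=n$. If $\Pr_{1-\epsilon'}(\mathcal A)\ge c$, then
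\begin{equation}\label{change}
 -\ln\Pr\nolimits_{1-\epsilon}(\mathcal A)\le n'\KL(\epsilon'\|\epsilon)+Cg\sqrt n+C .
\end{equation}
Indeed, under $\Pr_{1-\epsilon'}$ the log-likelihood ratios of the packets are independent, with mean $\KL(\epsilon'\|\epsilon)$ and variance at most $Cg^2$. Their centered sum over all packets has second moment at most $Cg^2n$. So has their centered sum over the free packets, as one sees by conditioning on the cell. The same bound then holds for the remaining packets, which give the log-likelihood ratio of the cell. Chebyshev's inequality yields (\ref{change}).

Take first $\epsilon'=1-R$ and $\mathcal A=\{|A|<K\}$, on which decoding fails. This gives $-\ln P_f(\epsilon)\le nE+Cg\sqrt n+C$. The theorem follows when $g\le C_2/(\kappa\sqrt n)$, for any fixed $C_2$.

Assume now $g>C_2/(\kappa\sqrt n)$, with $C_2$ large. Then $t\le\sqrt n$ and $d$ is large. Put $\eta=c_2\alpha$ and $\delta=c_3\kappa$. The constant $c_2$ is chosen first, then $c_3$ and $C_2$.

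{\em Case 1: $P_f(1-R-\delta g)\ge1/8$.} Apply (\ref{change}) to the failure event, with $\epsilon'=1-R-\delta g$. By convexity, $\KL(\epsilon'\|\epsilon)\le(1-\delta)E$.

{\em Case 2: $P_f(1-R-\delta g)<1/8$.} Under $\Pr_{R+\delta g}$, with probability at least $3/4$, decoding succeeds and $|A|\le K+\delta gn+2\sqrt n$. In that event
\[
 \red(A)\le z:=b(\delta gn+2\sqrt n).
\]
By monotonicity, $\Pr_r(\red(A)\le z)\ge3/4$ for all $r\le R$.

Apply Proposition \ref{area} with $I=[R-\eta g,R]$. Since $\eta\le c/t$, we have $(R-\eta g)^{-t}\le CR^{-t}$. By (\ref{orders}), the bound in that proposition is at most
\[
 \frac C{c_2\kappa}\Big(\delta+\frac3{g\sqrt n}\Big)\le\frac C{c_2}\Big(c_3+\frac3{C_2}\Big)\le\frac14 .
\]
So $\Pr_r(\dim W(A)\le d)\ge1/2$ for some $r\in I$. By Proposition \ref{many}, the event $\mathcal A=\{|F|\ge\alpha n/2\}$ has $\Pr_r(\mathcal A)\ge1/4$.

Apply (\ref{change}) with $\epsilon'=1-r$ and $n'=(1-\alpha/2)n$. We have $\KL(\epsilon'\|\epsilon)\le E+C\eta g^2\le(1+C\eta)E$. For $c_2$ small, this gives $n'\KL(\epsilon'\|\epsilon)\le(1-\alpha/4)nE$. On each cell of $\mathcal A$, a given free packet is erased with probability $\epsilon\ge\xi$. It is then not recovered, because $W(A)$ vanishes on its symbol. Hence $P_f(\epsilon)\ge\xi\Pr_{1-\epsilon}(\mathcal A)$.

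In both cases,
\[
 -\ln P_f(\epsilon)\le(1-c\kappa)nE+Cg\sqrt n+C .
\]
Since $E\ge2g^2$, the term $Cg\sqrt n$ is at most $c\kappa nE/2+C/\kappa$, which completes the proof.
\end{IEEEproof}

\begin{coro}
For fixed $q$ and $M=O(N)$, there is $\theta>0$ such that every sequence of codes satisfying (\ref{rate}) has, under iterative decoding, an error exponent at most $(1-\theta)E$, for all $\epsilon\in[\xi,1-R)$.
\end{coro}

The constant $\theta$ does not depend on the gap $g$. Theorem \ref{expo} also applies when $g\to0$ with $g\sqrt n\to\infty$. In that regime, reaching a given failure probability takes a block length larger by a constant factor than under ML decoding.

\subsection{Very large alphabets}

Some restriction on $q$ is needed in Theorem \ref{main}. The following example is a parity-check version of the windowed codes of \cite{sb}; see also \cite{csr}.

\begin{prop}\label{path}
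Over the BEC, let $a$ be an integer with $3\sqrt{n\ln n}\le a<p/2$. For $n$ large, there is a code with $N+1$ checks, possibly singular labels and $K\ge n-2aN$, such that $\Ex T\le n-2aN+3$.
\end{prop}

\begin{IEEEproof}
Join check $m\in\{0,\dots,N\}$ to symbols $m$ and $m+1$, when these exist. Give the two end checks $a$ binary equations each, and the other checks $2a$ each, with independent uniform coefficients. The graph is a path, so the decoder is ML.

Suppose $2aN-\Delta$ bits are still erased, with $\Delta\ge0$. By Hoeffding's inequality, except with probability $n^{-2}$, every interval of $\ell$ symbols contains at most $2a\ell+a/2$ erasures.

If decoding fails, some nonzero codeword is supported on the erased bits. Restricting it to a maximal run of nonzero symbols, we may assume that these symbols form an interval. A proper interval of length $\ell$ meets at least $2a\ell+a$ equations, and the full interval meets $2aN$. A fixed vector that is nonzero exactly on the interval satisfies each of them independently with probability $1/2$.

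So the failure probability is at most $n^{-2}+N^22^{-a/2}+2^{-\Delta}$. Summing over $\Delta$ gives $\Ex T\le n-2aN+2+o(1)$ on average over the labels.
\end{IEEEproof}

\section{Conclusions}

We proved finite-length converse bounds for on-the-fly erasure decoding that hold for all graphs and all labels. At rates bounded away from $0$ and $1$, an alphabet of size $n^{o(1)}$ and $\exp(n^{o(1)})$ checks still leave an overhead $n^{1/2-o(1)}$, whereas ML decoding needs only a bounded one.

Two cases are not settled. Over the BEC our bound becomes empty once $p$ exceeds a constant times $\log n$, while Proposition \ref{path} needs $p$ of order $\sqrt{n\log n}$; the range in between is open. Graphs with punctured symbols are not covered either.

\begin{thebibliography}{99}
\footnotesize
\bibitem{lmss} M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, ``Efficient erasure correcting codes,'' {\em IEEE Trans. Inf. Theory}, vol. 47, 2001.
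\bibitem{plank} J. Plank and M. Thomason, ``A practical analysis of low-density parity-check erasure codes for wide-area storage applications,'' {\em Proc. DSN}, 2004.
\bibitem{lt} M. Luby, ``LT codes,'' {\em Proc. FOCS}, 2002.
\bibitem{dm} M. Davey and D. MacKay, ``Low-density parity check codes over GF($q$),'' {\em IEEE Commun. Lett.}, vol. 2, 1998.
\bibitem{ru} V. Rathi and R. Urbanke, ``Density evolution, thresholds and the stability condition for non-binary LDPC codes,'' {\em IEE Proc. Commun.}, vol. 152, 2005.
\bibitem{savin} V. Savin, ``Non binary LDPC codes over the binary erasure channel: density evolution analysis,'' arXiv:0810.4404, 2008.
\bibitem{sv} M. Schwartz and A. Vardy, ``On the stopping distance and the stopping redundancy of codes,'' {\em IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{amru} A. Amraoui, A. Montanari, T. Richardson and R. Urbanke, ``Finite-length scaling for iteratively decoded LDPC ensembles,'' {\em IEEE Trans. Inf. Theory}, vol. 55, 2009.
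\bibitem{su} I. Sason and R. Urbanke, ``Parity-check density versus performance of binary linear block codes over memoryless symmetric channels,'' {\em IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{zhu} J. Zhu, ``Limits of weight-bounded redundant checks for peeling decoding of random regular LDPC codes,'' arXiv:2610.05260, 2026.
\bibitem{akb} A. Ashikhmin, G. Kramer and S. ten Brink, ``Extrinsic information transfer functions: model and erasure channel properties,'' {\em IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{os} R. O'Donnell and R. Servedio, ``Learning monotone decision trees in polynomial time,'' {\em SIAM J. Comput.}, vol. 37, 2007.
\bibitem{rm} S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. \c{S}a\c{s}o\u{g}lu and R. Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' {\em IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{elias} P. Elias, ``Coding for two noisy channels,'' {\em Third London Symp. Information Theory}, 1955.
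\bibitem{sb} C. Studholme and I. Blake, ``Windowed erasure codes,'' {\em Proc. ISIT}, 2006.
\bibitem{csr} M. Cunche, V. Savin and V. Roca, ``Analysis of quasi-cyclic LDPC codes under ML decoding over the erasure channel,'' arXiv:1004.5217, 2010.
\end{thebibliography}

\end{document}
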